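# Dimension-Free Policy Gradient Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many trajectories are needed to find an $\epsilon$-stationary linear Gaussian policy in an arbitrary Markov decision process with bounded rewards. Existing bounds, including the $O(\epsilon^{-3})$ bound of momentum-based methods, grow with the action dimension $k$. We prove that the cost of estimating one policy gradient must grow with $k$, but that the cost of finding a stationary policy stays bounded.

Let $\delta=\epsilon\sigma/(\bar R\sqrt H)$, where $\sigma$ is the exploration level, $H$ is the horizon and $\bar R$ bounds the return. A policy gradient method with weight decay uses $O(\delta^{-5})$ trajectories, for all action and feature dimensions. If the returned policy may carry some parameter noise, an annealed method uses $\lceil 8\delta^{-4}\rceil$ trajectories, which is optimal up to a constant when $k\ge\delta^{-2}$. For bounded $k$ and $H\ge C\log^2(1/\delta)$, the minimax complexity is $\tilde\Theta(\delta^{-3})$ and momentum attains it. This also determines the optimal dependence on the horizon. All our methods use one trajectory per iteration and no importance weights.

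## 1. Introduction

Policy gradient methods are the standard approach to reinforcement learning (RL) with continuous actions. They perturb the actions with Gaussian noise and use the observed return to estimate the gradient of the performance function $J(\theta)$. Since $J$ is nonconcave, their usual guarantee is an $\epsilon$-stationary point, meaning $\mathbb E\|\nabla J(\theta)\|\le\epsilon$.

REINFORCE (Williams, 1992) reaches such a point with $O(\epsilon^{-4})$ trajectories. Work on variance reduction (Papini et al., 2018; Shen et al., 2019; Xu et al., 2020) lowered this to $O(\epsilon^{-3})$. Building on STORM (Cutkosky and Orabona, 2019), Huang et al. (2020) obtained that rate, up to logarithms, with a single trajectory per iteration. Later work removed their assumption on importance weights (Salehkaleybar et al., 2022; Fatkhullin et al., 2023; Paczolay et al., 2024). Under that assumption, which fails for unconstrained Gaussian policies, Montenegro et al. (2026) obtain $\tilde O(\epsilon^{-2})$ by reusing trajectories.

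The constants in these results contain the variance of the gradient estimator. For a Gaussian policy this variance is of order $kH$ times the squared return. Action-dependent baselines were designed to reduce it (Wu et al., 2018), and Vemula et al. (2019) identify $k$ and $H$ as the main costs of exploring in action space. Exploring in parameter space (Sehnke et al., 2010; Salimans et al., 2017) pays for the number of parameters instead (Nesterov and Spokoiny, 2017). The dimension-free analyses we know of assume a Hessian of small trace or effective rank (Malladi et al., 2023; Yue et al., 2023). For general smooth functions, zeroth-order methods must pay for the dimension (Xia and Yuan, 2026).

The available lower bounds do not say which of these costs are real for Gaussian policies. Arjevani et al. (2023) and Paczolay et al. (2024) prove $\Omega(\epsilon^{-3})$ in oracle models without observed states and actions. Cesani et al. (2026) prove $\Omega(\epsilon^{-2})$ for a different criterion, suboptimality under gradient domination.

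In this paper we show that the gradient variance need not be reduced at all. The noise that the updates inject into the parameters can take the place of noise that the policy already uses. This removes the dimension without any assumption on the Hessian.

**Table 1.** Trajectories needed to find an $\epsilon$-stationary point. Earlier rates are quoted under their own assumptions, with the dependence on $H$ and $k$ suppressed. The relaxed problem is defined in Section 2.2.

| Algorithm | Reference | Trajectories | Independent of $k$ | Assumes bounded weight variance |
|---|---|---|---|---|
| REINFORCE | Williams (1992) | $O(\epsilon^{-4})$ | no | no |
| HAPG | Shen et al. (2019) | $O(\epsilon^{-3})$ | no | no |
| SRVR-PG | Xu et al. (2020) | $O(\epsilon^{-3})$ | no | yes |
| IS-MBPG, HA-MBPG | Huang et al. (2020) | $\tilde O(\epsilon^{-3})$ | no | yes |
| DEF-PG | Paczolay et al. (2024) | $O(\epsilon^{-3})$ | no | no |
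| RT-PG | Montenegro et al. (2026) | $\tilde O(\epsilon^{-2})$ | no | yes |
| AN-PG (relaxed problem) | Theorem 1 | $O(\delta^{-4})$ | **yes** | no |
| WD-PG | Theorem 2 | $O(\delta^{-5})$ | **yes** | no |
| NH-MBPG | Theorem 3 | $O(k\delta^{-3})$ | no | no |
| Lower bound (both problems) | Theorem 4 | $\tilde\Omega(\min\{\sqrt k\,\delta^{-3},\delta^{-4}\})$ | | |

### Contributions

1) We propose an annealed-noise policy gradient method (AN-PG). It improves the expected return at every iteration and solves the relaxed problem with $O(\delta^{-4})$ trajectories. For $k\ge\delta^{-2}$ we prove a matching lower bound, so variance reduction cannot improve this rate.

2) We propose a weight-decay policy gradient method (WD-PG), which solves the standard problem with $O(\delta^{-5})$ trajectories in every dimension. Both methods also apply to parameter-space exploration with an arbitrary policy class.

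3) We prove a lower bound for all learners that know the policy class, observe whole trajectories and may return any parameter. For bounded $k$, a Hessian-aided momentum method (NH-MBPG) matches it in $\epsilon$, $H$, $\sigma$ and $\bar R$, up to logarithms.

Two gaps remain. For the standard problem with $k\ge\delta^{-2}$, we only place the exponent between $4$ and $5$. For intermediate $k$, our bounds differ by a factor of up to $\tilde O(\sqrt k)$.

### Notations

Matrices are treated as vectors with the Frobenius norm $\|\cdot\|$. The letter $\xi$ denotes a standard Gaussian vector or matrix, and $\|f\|_p=(\mathbb E|f(\xi)|^p)^{1/p}$. The letters $c$ and $C$ denote positive absolute constants that may change between lines. In our bounds, a tilde hides powers of $\log(1/\delta)$.

## 2. Background

### 2.1 Reinforcement Learning

We consider a Markov decision process (MDP) with an arbitrary measurable state space, action space $\mathbb R^k$, reward function $\mathcal R$, discount factor $\gamma\in(0,1]$ and horizon $H$. A trajectory $\tau=(s_0,a_0,\dots,s_{H-1},a_{H-1})$ has return $\mathcal R(\tau)=\sum_{h<H}\gamma^h\mathcal R(s_h,a_h)$. If $|\mathcal R(s,a)|\le R$, the return is bounded by $\bar R=R\sum_{h<H}\gamma^h$.

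### 2.2 Gaussian Policy Gradient

Given a known feature map $\phi$ with values in $\mathbb R^d$, the linear Gaussian policy and its performance are
$$\pi_\theta(\cdot|s)=N(\theta\phi(s),\sigma^2I_k),\qquad J(\theta)=\mathbb E_{\tau\sim\pi_\theta}[\mathcal R(\tau)],\qquad\theta\in\mathbb R^{k\times d}.$$
Throughout, we write
$$\nu=\sigma/\sqrt H,\qquad\delta=\epsilon\nu/\bar R .$$
We will see that $\|\nabla J\|\le\bar R/\nu$ everywhere, so $\delta$ is the accuracy relative to the trivial bound.

The **standard problem** is to return $\hat\theta$ with $\mathbb E\|\nabla J(\hat\theta)\|\le\epsilon$.

For $v\in[1,2]$, let
$$J_v(\theta)=\mathbb E\,J(\theta+\nu\sqrt{v-1}\,\xi).$$
This is the performance of the policy that also perturbs its parameters once per trajectory. The perturbation adds variance at most $\sigma^2/H$ to each action coordinate at a given state. It is shared by all steps, however, so $J_v$ can differ substantially from $J=J_1$. The **relaxed problem** is to return $\hat\theta$ and $\hat v\in[1,2]$ with $\mathbb E\|\nabla J_{\hat v}(\hat\theta)\|\le\epsilon$.

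A learner may choose its actions by any randomized rule and has unlimited computation. Fix $k,H,\gamma,R,\sigma$. Let $N(\epsilon)$ be the least number of trajectories with which some learner solves the standard problem for every $d$ and every instance satisfying Assumptions 1 and 2 below. Define $N^+(\epsilon)\le N(\epsilon)$ in the same way for the relaxed problem.

## 3. Dimension-Free Policy Gradients

### 3.1 From Action Noise to Parameter Noise

For a linear policy, action noise can be generated by perturbing the parameters afresh at each step. This is the local reparameterization of Kingma et al. (2015), read in reverse. The average of the $H$ perturbed parameters is a sufficient statistic for $\theta$, and its standard deviation is $\nu$. Algorithm 1 records this average perturbation, together with a random sign whose mean is the normalized return.

> **Algorithm 1: Rollout$(\theta,v)$**
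> 1. Draw independent standard Gaussians $\Xi',\Xi_0,\dots,\Xi_{H-1}\in\mathbb R^{k\times d}$ and $z_0,\dots,z_{H-1}\in\mathbb R^k$.
> 2. Generate one trajectory $\tau$ with the actions
> $$a_h=(\theta+\nu\sqrt{v-1}\,\Xi'+\sigma\Xi_h)\phi(s_h)+\sigma\sqrt{1-\|\phi(s_h)\|^2}\,z_h.$$
> 3. Set $\xi=v^{-1/2}\big(\sqrt{v-1}\,\Xi'+H^{-1/2}\sum_h\Xi_h\big)$.
> 4. Draw $y\in\{-1,1\}$ with mean $\mathcal R(\tau)/\bar R$, and return $(y,\xi)$.

Up to a known factor, $y\xi$ is an unbiased estimate of $\nabla J_v(\theta)$. Its second moment is $kd$. We use it because its even moments are exactly those of a standard Gaussian.

### 3.2 Annealed-Noise Policy Gradient

A step of size $\rho$ along $y\xi$ changes the objective by a second-order term proportional to $\rho^2\operatorname{tr}\nabla^2J_v$. This term is where the dimension enters the usual analysis. By the heat equation, it has the same effect as raising $v$. Algorithm 2 lowers $v$ by the matching amount.

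> **Algorithm 2: AN-PG**
> 1. **Input:** $T$ and $\theta_1$. Set $\rho=(2T)^{-1/2}$ and $v_1=2$.
> 2. **For** $t=1,\dots,T$:
>    - $(y_t,\xi_t)=\text{Rollout}(\theta_t,v_t)$;
>    - $\theta_{t+1}=\theta_t+\rho\nu\sqrt{v_t}\,y_t\xi_t$;
>    - $v_{t+1}=(1-\rho^2)v_t$.
> 3. **Output:** $(\theta_\zeta,v_\zeta)$, with $\zeta$ uniform on $\{1,\dots,T\}$.

Without the signs $y_t$, the values $J_{v_t}(\theta_t)$ would form a martingale, as in the constructions of Föllmer (1985) and Eldan (2013). Gaussian homotopy methods also lower the smoothing level over time (Iwakiri et al., 2022). Here the schedule is tied exactly to the update noise.

### 3.3 Weight-Decay Policy Gradient

To keep $v=1$, the update noise must replace something else. Algorithm 3 starts from a random initialization and shrinks it as update noise accumulates. Without the signs, its update is the preconditioned Crank–Nicolson proposal (Cotter et al., 2013), which preserves the initial Gaussian law.

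> **Algorithm 3: WD-PG**
> 1. **Input:** $T$, $\rho$ and $\theta_0$. Draw $\theta_1\sim N(\theta_0,\nu^2I)$.
> 2. **For** $t=1,\dots,T$:
>    - $(y_t,\xi_t)=\text{Rollout}(\theta_t,1)$;
>    - $\theta_{t+1}=\theta_0+(\theta_t-\theta_0+\rho\nu\,y_t\xi_t)/\sqrt{1+\rho^2}$.
> 3. **Output:** $\theta_\zeta$, with $\zeta$ uniform on $\{1,\dots,T\}$.

### 3.4 Normalized Hessian-Aided Momentum

For small $k$, momentum is faster. Algorithm 4 is a variant of HA-MBPG with normalized steps, as in Cutkosky and Mehta (2020), Salehkaleybar et al. (2022) and Fatkhullin et al. (2023). The coefficient $1-\beta+\beta\alpha$ removes the importance weight. The $\epsilon^{-3}$ rate of such methods is known, and we include this one to obtain the sharp dependence on $H$.

> **Algorithm 4: NH-MBPG**
> 1. **Input:** $T$ and $\theta_1$. Set $\beta=(kT^2)^{-1/3}$, $\theta_0=\theta_1$ and $u_0=0$.
> 2. **For** $t=1,\dots,T$:
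>    - draw $\alpha$ uniformly from $[0,1]$, and set $w=(\theta_t-\theta_{t-1})/\nu$ and $\theta=\theta_{t-1}+\alpha\nu w$;
>    - sample $\tau$ from $\pi_\theta$;
>    - set $S=\frac1{\sigma\sqrt H}\sum_h(a_h-\theta\phi(s_h))\phi(s_h)^\top$ and $\Sigma=\frac1H\sum_h\phi(s_h)\phi(s_h)^\top$;
>    - $u_t=(1-\beta)u_{t-1}+\frac{\mathcal R(\tau)}{\bar R}\big[\beta S+(1-\beta+\beta\alpha)(\langle S,w\rangle S-w\Sigma)\big]$;
>    - $\theta_{t+1}=\theta_t+\beta\nu\,u_t/\|u_t\|$, where $0/0=0$.
> 3. **Output:** $\theta_\zeta$, with $\zeta$ uniform on $\{1,\dots,T\}$.

## 4. Convergence Analysis

All proofs are in Appendix A. We make two assumptions.

**Assumption 1.** $|\mathcal R(s,a)|\le R$ for all $s$ and $a$.

**Assumption 2.** $\|\phi(s)\|\le1$ for all $s$.

The rewards and transitions need not be continuous.

**Proposition 1.** *There is a measurable $r:\mathbb R^{k\times d}\to[-1,1]$ such that, for all $\theta$ and $v\in[1,2]$, the output of Rollout$(\theta,v)$ satisfies*
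$$\xi\sim N(0,I),\qquad\mathbb E[y\mid\xi]=r(\theta/\nu+\sqrt v\,\xi).$$
*Moreover, $J_v(\theta)=\bar R\,F_v(\theta/\nu)$, where $F_v(x)=\mathbb E\,r(x+\sqrt v\,\xi)$.*

Thus, in every MDP, $J$ is a Gaussian smoothing at scale $\nu$ of a function bounded by $\bar R$.

### 4.1 Convergence Analysis of AN-PG

**Theorem 1.** *Under Assumptions 1 and 2, Algorithm 2 keeps $v_t\in[1,2]$ and satisfies*
$$\mathbb E[J_{v_{t+1}}(\theta_{t+1})\mid\theta_t]\ge J_{v_t}(\theta_t)+\frac{\rho\nu^2}{\bar R}\|\nabla J_{v_t}(\theta_t)\|^2 .$$
*Consequently,*
$$\mathbb E\|\nabla J_{v_\zeta}(\theta_\zeta)\|\le\frac{\bar R\sqrt H}{\sigma}\Big(\frac8T\Big)^{1/4}.$$

**Remark 1.** Hence $N^+(\epsilon)\le\lceil8\delta^{-4}\rceil$ for every $k$. The starting point is arbitrary, and the expected return never decreases.

### 4.2 Convergence Analysis of WD-PG

**Theorem 2.** *Under Assumptions 1 and 2, Algorithm 3 with $0<\rho\le1/2$ satisfies, for every $t\le T$,*
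$$\frac{\rho\nu^2}{2\bar R}\sum_{i=1}^t\mathbb E\|\nabla J(\theta_i)\|^2\le\mathbb EJ(\theta_{t+1})-\mathbb EJ(\theta_1)+C\bar R(\rho^2t+\rho^5t^3).$$
*In particular, if $T\ge4$ and $\rho=T^{-3/5}$, then*
$$\mathbb E\|\nabla J(\theta_\zeta)\|\le C\,\frac{\bar R\sqrt H}{\sigma}\,T^{-1/5}.$$

**Remark 2.** Hence $N(\epsilon)=O(\delta^{-5})$ for every $k$. Stationarity does not come at the price of a poor return. With $\rho=\kappa T^{-3/5}$ for a fixed $\kappa\in(0,1]$, the rate is unchanged. The expected return then stays above that of the random initialization, up to $C\bar R(\kappa^5+T^{-1/5})$.

**Remark 3.** Theorems 1 and 2 use only the conclusion of Proposition 1. They therefore apply to parameter-space exploration with any measurably parameterized policy class, including deterministic or nondifferentiable neural policies. Fix any $\nu>0$ and put $r(x)=J(\nu x)/\bar R$. Let a rollout draw $\xi$, run the policy with parameter $\theta+\nu\sqrt v\,\xi$, and draw $y$ as before. The theorems then hold for the objective $\mathbb EJ(\theta+\nu\sqrt v\,\xi)$, with $1/\nu$ in place of $\sqrt H/\sigma$. The number of parameters does not appear.

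### 4.3 Convergence Analysis of NH-MBPG

**Theorem 3.** *Under Assumptions 1 and 2, Algorithm 4 satisfies*
$$\mathbb E\|\nabla J(\theta_\zeta)\|\le13\,\frac{\bar R\sqrt H}{\sigma}\Big(\frac kT\Big)^{1/3}.$$

**Remark 4.** Hence $N(\epsilon)=O(k\delta^{-3})$.

## 5. Lower Bounds

In this section we assume $H\ge2$, $\gamma^H\ge1/4$ and $\delta\le c$. The second condition says that $H$ is at most of the order of the effective horizon $1/(1-\gamma)$.

We first show that a dimension-free method cannot rely on accurate gradient estimates.

**Proposition 2.** *Any learner that returns $\hat g$ with $\mathbb E\|\hat g-\nabla J(0)\|\le\epsilon$ on every instance needs at least $ck\del^{\,}$$\!\!$ trajectories, where the bound is $c\,k\,\delta^{-2}$.*

By Theorem 2, when $k\gg\delta^{-3}$ a stationary policy can therefore be found with far fewer trajectories than it takes to estimate one gradient.

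**Theorem 4.**

*(a) For every $k$, $N^+(\epsilon)\ge c\min\{k,\delta^{-2}\}\,\delta^{-2}$.*

*(b) If $kH\ge C\log^2(1/\delta)$, then*
$$N^+(\epsilon)\ge\frac{c\,\min\{\sqrt k,\delta^{-1}\}\,\delta^{-3}}{\log^C(1/\delta)} .$$

*The hard instances have $d=1$ in (a) and $d=O(\log^2(1/\delta))$ in (b).*

**Remark 5.** For $k\ge\delta^{-2}$, Theorems 1, 2 and 4(a) give
$$N^+(\epsilon)=\Theta\Big(\frac{\bar R^4H^2}{\sigma^4\epsilon^4}\Big),\qquad c\,\delta^{-4}\le N(\epsilon)\le C\delta^{-5}.$$
In particular, no method has an $O(\epsilon^{-3})$ guarantee that is uniform in the action dimension.

**Remark 6.** For bounded $k$ and $H\ge C\log^2(1/\delta)$, Theorems 3 and 4(b) give
$$N(\epsilon)=\tilde\Theta\Big(\frac{\bar R^3H^{3/2}}{\sigma^3\epsilon^3}\Big),$$
and the same holds for $N^+(\epsilon)$. Huang et al. (2020) measure cost in their experiments by the number of state transitions. When $H\asymp1/(1-\gamma)$, these trajectories contain $\tilde\Theta\big(R^3\sigma^{-3}(1-\gamma)^{-11/2}\epsilon^{-3}\big)$ transitions.

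The main difficulty in part (b) is that $J$ is bounded and $\theta$ is unconstrained. We must hide every stationary point, including minima, saddles and distant plateaus.

## 6. Conclusion

The number of trajectories needed to find a stationary linear Gaussian policy is bounded independently of the action and feature dimensions. Momentum is minimax optimal, up to logarithms, for bounded action dimension. For very large action dimension, annealing without variance reduction is minimax optimal for the relaxed problem. The exact dimension-free exponent of the standard problem remains open, as does the rate for intermediate $k$. We have not evaluated the methods experimentally.

## Appendix A. Supplementary Materials

We use the following standard facts about Gaussian space.

- Every $f$ with $\|f\|_2<\infty$ has an orthogonal Hermite decomposition $f=\sum_{j\ge0}f_j$. The component $f_j$ has the parity of $j$, $f_0=\mathbb Ef(\xi)$, and $\|f_1\|_2=\|\mathbb E[f(\xi)\xi]\|$.
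- For $\lambda\in[0,1]$, let $U_\lambda f(x)=\mathbb Ef(\lambda x+\sqrt{1-\lambda^2}\,\xi)$. Then $U_\lambda f=\sum_j\lambda^jf_j$ and $U_\lambda U_{\lambda'}=U_{\lambda\lambda'}$.
- If $f$ is $a$-Lipschitz, then $\operatorname{Var}f(\xi)\le a^2$.

**Lemma 1** (Epperson, 1989; Liskevich and Perelmuter, 1995). *For $1<p<\infty$ and in every dimension, $s\mapsto U_{e^{-s}}$ extends to a holomorphic family of contractions of complex Gaussian $L^p$ on the sector $|\arg s|<\arccos|1-2/p|$.*

For $p\ge2$, the sine of this angle is $2\sqrt{p-1}/p\ge p^{-1/2}$. Cauchy's estimate therefore gives
$$\Big\|\frac d{ds}U_{e^{-s}}f\Big\|_p\le\frac{\sqrt p}s\|f\|_p\qquad(s>0,\ p\ge2).\tag{1}$$

**Lemma 2.** *Let $y\in\{-1,1\}$ satisfy $\mathbb E[y\mid\xi]=f(\xi)$. If $\|g\|_2<\infty$, then*
$$\mathbb E\,g(y\xi)=\mathbb E\,g(\xi)+\sum_{j\text{ odd}}\langle f_j,g_j\rangle .$$

*Proof.* Write $g(y\xi)=g_{\rm even}(\xi)+y\,g_{\rm odd}(\xi)$ and take expectations. ∎

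**Proof of Proposition 1.** The matrix $\xi$ in Algorithm 1 is standard Gaussian. Let $\bar\Xi=H^{-1}\sum_h\Xi_h$. Then
$$\theta+\nu\sqrt{v-1}\,\Xi'+\sigma\Xi_h=\nu(\theta/\nu+\sqrt v\,\xi)+\sigma(\Xi_h-\bar\Xi).$$
The residuals $(\Xi_h-\bar\Xi)_h$ are independent of $\xi$, and their law does not depend on $\theta$ or $v$.

Define $r(x)$ as the expectation of $\mathcal R(\tau)/\bar R$ when step 2 uses the matrices $\nu x+\sigma(\Xi_h-\bar\Xi)$. The formula for $\mathbb E[y\mid\xi]$ follows, and so $\mathbb Ey=F_v(\theta/\nu)$.

On the other hand, $(\Xi_h,z_h)$ is independent of $\Xi'$ and of the history up to $s_h$. Given $\Xi'$, the trajectory therefore follows the Gaussian policy with parameter $\theta+\nu\sqrt{v-1}\,\Xi'$. Hence $\mathbb Ey=J_v(\theta)/\bar R$. ∎

From now on we use the variable $x=\theta/\nu$, so that $\nabla J_v=(\bar R/\nu)\nabla F_v$. The function $F_v$ is defined for every $v>0$. For $f(\xi)=r(x+\sqrt v\,\xi)$, differentiating the Gaussian density gives
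$$\sqrt v\,\|\nabla F_v(x)\|=\|f_1\|_2\le\|f\|_2\le1.\tag{2}$$

### A.1 Convergence Analysis of AN-PG

**Lemma 3.** *Let $0<\rho<1$ and $\mathbb E[y\mid\xi]=r(x+\sqrt v\,\xi)$, where $y\in\{-1,1\}$. Then*
$$\mathbb E\,F_{(1-\rho^2)v}(x+\rho\sqrt v\,y\xi)\ge F_v(x)+\rho v\|\nabla F_v(x)\|^2 .$$

*Proof.* Let $f(z)=r(x+\sqrt v\,z)$. By definition, $F_{(1-\rho^2)v}(x+\rho\sqrt v\,z)=U_\rho f(z)$. By Lemma 2, the left side equals
$$F_v(x)+\sum_{j\text{ odd}}\rho^j\|f_j\|_2^2 .$$
Every term of the sum is nonnegative. Keep the first and use (2). ∎

**Proof of Theorem 1.** We have $v_{T+1}\ge2(1-T\rho^2)=1$. Lemma 3 then gives the first claim. Summing over $t$ and using $|F_v|\le1$ gives
$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla F_{v_t}(x_t)\|^2\le\frac2{\rho T}=\sqrt{8/T}.$$
Jensen's inequality gives the second claim. ∎

### A.2 Convergence Analysis of WD-PG

By translating $r$, we may assume $\theta_0=0$. Write $F=F_1$ and $b=(1+\rho^2)^{-1/2}$. Then $x_1$ is standard Gaussian and $x_{t+1}=b(x_t+\rho y_t\xi_t)$. Define
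$$E(x)=F_{1-\rho^2}(x/b)-F(x).$$
Lemma 3 with $v=1$ gives
$$\mathbb EF(x_{t+1})\ge\mathbb EF(x_t)+\rho\,\mathbb E\|\nabla F(x_t)\|^2-\mathbb E|E(x_{t+1})|.\tag{3}$$
We bound $|E|$ by a smoothed Lipschitz function with small Gaussian mean, and then follow that function along the iterates. Fix $\lambda_0=e^{-1/20}$, so that $\lambda_0^2/(1-\lambda_0^2)\le10$.

**Lemma 4.** *If $\rho\le1/2$, there is a nonnegative $3$-Lipschitz function $V$ such that $\mathbb EV(\xi)\le1$ and $|E|\le17\rho^2\,U_{\lambda_0}V$ everywhere.*

*Proof.* Let $\tilde r(z)=r(\sqrt2z)$, $s_0=\frac12\ln2$ and $s_1=s_0-\frac12\ln(1+\rho^2)$. From the definitions,
$$F=U_{e^{-s_0}}\tilde r,\qquad F_{1-\rho^2}(\,\cdot\,/b)=U_{e^{-s_1}}\tilde r .$$
Also $s_1\ge0.2$ and $s_0-s_1\le\rho^2/2$. Hence $E=17\rho^2\,U_{\lambda_0}U_{\lambda_0}g$, where
$$g=\frac{U_{e^{-(s_1-0.1)}}\tilde r-U_{e^{-(s_0-0.1)}}\tilde r}{17\rho^2}.$$
Integrating (1) gives $\|g\|_p\le\frac5{17}\sqrt p$ for $p\ge2$. Since $j!\ge(j/e)^j$,
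$$\mathbb Ee^{g(\xi)^2}\le\sum_{j\ge0}(50e/289)^j\le2 .$$

Apply the entropy inequality $\mathbb E_P[f]\le\ln\mathbb E_Q[e^f]+\mathrm{KL}(P\|Q)$ to $f=g^2$. Take $P$ and $Q$ to be the Gaussians with means $\lambda_0x$ and $\lambda_0z$ and covariance $(1-\lambda_0^2)I$. For all $x$ and $z$, this gives
$$(U_{\lambda_0}g(x))^2\le U_{\lambda_0}(g^2)(x)\le\ln U_{\lambda_0}(e^{g^2})(z)+5\|x-z\|^2 .$$
Define
$$V(x)=\inf_z\Big\{\big(\ln U_{\lambda_0}(e^{g^2})(z)\big)^{1/2}+3\|x-z\|\Big\}.$$
Then $V$ is nonnegative and $3$-Lipschitz, and $|U_{\lambda_0}g|\le V$. The bound on $E$ follows. Taking $z=x$ and using Jensen's inequality gives $\mathbb EV(\xi)\le\sqrt{\ln2}\le1$. ∎

**Lemma 5.** *For every $t\le T$,*
$$\mathbb E\,U_{\lambda_0}V(x_{t+1})\le1+10\rho\sum_{i=1}^t\mathbb E\|\nabla F(x_i)\|+100\,t\rho^3 .$$

*Proof.* Fix $0<\lambda\le\lambda_0$ and condition on $x_i=x$. Put
$$q(z)=V\big(\lambda bx+\sqrt{1-\lambda^2b^2}\,z\big),\qquad\lambda'=\frac{\lambda b\rho}{\sqrt{1-\lambda^2b^2}}\le\min\{1,\sqrt{10}\,\rho\}.$$
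Since $b^2(1+\rho^2)=1$, we have $U_\lambda V(bx+b\rho z)=U_{\lambda'}q(z)$. Moreover, $\mathbb Eq(\xi)=U_{\lambda b}V(x)$ and $\operatorname{Var}q(\xi)\le9$.

Apply Lemma 2 with $f(z)=r(x+z)$, and then use the Cauchy–Schwarz inequality and (2):
$$\begin{aligned}\mathbb E[U_\lambda V(x_{i+1})\mid x_i=x]-U_{\lambda b}V(x)&=\sum_{j\text{ odd}}\lambda'^j\langle f_j,q_j\rangle\\&\le3\lambda'\|\nabla F(x)\|+3\lambda'^3\\&\le10\rho\|\nabla F(x)\|+100\rho^3 .\end{aligned}$$
Take $\lambda=\lambda_0b^{t-i}$ and sum the expectations over $i\le t$. The sum telescopes, and $\mathbb E\,U_{\lambda_0b^t}V(x_1)=\mathbb EV(\xi)\le1$. ∎

**Proof of Theorem 2.** Let $A_t=\sum_{i\le t}\mathbb E\|\nabla F(x_i)\|^2$, so that $\sum_{i\le t}\mathbb E\|\nabla F(x_i)\|\le\sqrt{tA_t}$. Sum (3), apply Lemmas 4 and 5, and use Young's inequality:
$$\begin{aligned}\mathbb EF(x_{t+1})-\mathbb EF(x_1)&\ge\rho A_t-17\rho^2t\big(1+10\rho\sqrt{tA_t}+100t\rho^3\big)\\&\ge\frac\rho2A_t-C(\rho^2t+\rho^5t^3).\end{aligned}$$
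This is the first claim. Since $|F|\le1$, it implies
$$\frac{A_T}T\le C\Big(\frac1{\rho T}+\rho+\rho^4T^2\Big).$$
For $\rho=T^{-3/5}$ the right side is at most $CT^{-2/5}$. Jensen's inequality finishes the proof. ∎

### A.3 Convergence Analysis of NH-MBPG

Write $F=F_1$ and $Y=\mathcal R(\tau)/\bar R$. In the variable $x$, the trajectory log-likelihood has gradient $S$ and Hessian $w\mapsto-w\Sigma$. Hence
$$\nabla F=\mathbb E[YS],\qquad\nabla^2F\,w=\mathbb E[Y(\langle S,w\rangle S-w\Sigma)].\tag{4}$$

**Lemma 6.** *For fixed $w$, $\mathbb E\|S\|^2\le k$ and $\mathbb E\|\langle S,w\rangle S-w\Sigma\|^2\le9k\|w\|^2$.*

*Proof.* Let $S_h$ be the sum of the first $h$ terms of $S$. The next increment is $H^{-1/2}z\,\phi(s_h)^\top$, where $z$ is conditionally standard Gaussian. Thus $\mathbb E\|S_h\|^2\le kh/H$ and
$$\mathbb E\|S_{h+1}\|^4\le\mathbb E\|S_h\|^4+\frac{2k+4}H\,\mathbb E\|S_h\|^2+\frac{k^2+2k}{H^2}.$$
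Summing gives $\mathbb E\|S\|^4\le k^2+2k\le3k^2$.

The scalar $\langle S,w\rangle$ has conditionally Gaussian increments of variance at most $\|w\|^2/H$. The same calculation gives $\mathbb E\langle S,w\rangle^4\le3\|w\|^4$. By the Cauchy–Schwarz inequality, $\mathbb E\|\langle S,w\rangle S\|^2\le3k\|w\|^2$. Finally, $\|w\Sigma\|\le\|w\|$. ∎

**Proof of Theorem 3.** Let $Z_t=u_t-(1-\beta)u_{t-1}$. By (4), its mean given the past is
$$\int_0^1\frac d{d\alpha}\big[(1-\beta+\beta\alpha)\nabla F(x_{t-1}+\alpha w)\big]\,d\alpha=\nabla F(x_t)-(1-\beta)\nabla F(x_{t-1}).$$
Since $\|w\|\le\beta$, Lemma 6 gives $\mathbb E\|Z_t\|^2\le16k\beta^2$.

Let $e_t=u_t-\nabla F(x_t)$. Then $e_t$ equals $(1-\beta)e_{t-1}$ plus a martingale difference with second moment at most $16k\beta^2$. By (2), $\|e_0\|\le1$. Therefore
$$\mathbb E\|e_t\|\le(1-\beta)^t+4\sqrt{k\beta}.$$

The Hessian $\nabla^2F(x)=\mathbb E[r(x+\xi)(\xi\xi^\top-I)]$ has operator norm at most $2$. Also $\langle\nabla F(x_t),u_t/\|u_t\|\rangle\ge\|\nabla F(x_t)\|-2\|e_t\|$. Hence
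$$F(x_{t+1})\ge F(x_t)+\beta\|\nabla F(x_t)\|-2\beta\|e_t\|-\beta^2 .$$
Summing over $t$ gives
$$\mathbb E\|\nabla F(x_\zeta)\|\le\frac4{\beta T}+8\sqrt{k\beta}+\beta\le13(k/T)^{1/3}.\qquad∎$$

### A.4 Proofs of the Lower Bounds

Let $\psi:\mathbb R^{kd}\to[-1,1]$ be measurable. A *query* at $z$ returns a random sign with mean $\psi(z)$. Write $\Psi_\varsigma(z)=\mathbb E\psi(z+\varsigma\xi)$. Two random signs with means $a,a'\in[-\frac12,\frac12]$ satisfy
$$\mathrm{KL}\le\chi^2=\frac{(a-a')^2}{1-a'^2}\le\frac43(a-a')^2.\tag{5}$$

**Lemma 7.** *Let $d\le H/2$. Suppose a learner solves the relaxed problem with $n$ trajectories. Then there is an algorithm that, for every $\psi$, makes $n$ queries and returns $\hat z$ and $\hat\varsigma\in[1,\sqrt2]$ with*
$$\mathbb E\|\nabla\Psi_{\hat\varsigma}(\hat z)\|\le16\sqrt d\,\delta .$$

*Proof.* Let $H_0=d\lfloor H/(2d)\rfloor\in[H/4,H/2]$ and $\nu_0=\sigma\sqrt{d/H_0}\in[\nu,2\sqrt d\,\nu]$. We build the following MDP.

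During the first $H_0$ steps, the reward is zero and the feature cycles through the standard basis of $\mathbb R^d$. The state stores the time and, for each basis vector, the sum of the actions played with it. Let $Z\in\mathbb R^{k\times d}$ be the resulting matrix of averages. The transition into step $H_0$ draws a sign $y$ with mean $\psi(Z/\nu_0)$ and stores it. Every remaining step has feature $0$ and reward $yR$.

Whatever actions are chosen, a trajectory can be simulated with one query. Moreover,
$$J_v(\theta)=R_0\Psi_\varsigma(\theta/\nu_0),\qquad\varsigma^2=1+\frac{(v-1)\nu^2}{\nu_0^2}\in[1,2],\qquad R_0=R\sum_{h=H_0}^{H-1}\gamma^h\ge\frac{\bar R}8 .$$
The claim follows because $\epsilon\nu_0/R_0\le16\sqrt d\,\delta$. ∎

**Proof of Proposition 2.** Use the MDP of Lemma 7 with $d=1$. The learner yields an estimate of $\nabla\Psi_1(0)$ with expected error at most $16\delta$.

Let $\psi(z)=\alpha\sin\langle u,z\rangle$ with $\alpha=2048\delta$. Draw $u$ uniformly from a maximal $\frac18$-separated subset of the ball of radius $\frac12$ in $\mathbb R^k$. This subset has at least $4^k$ points.

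We have $\nabla\Psi_1(0)=\alpha e^{-\|u\|^2/2}u$. On the ball, the Jacobian of this map is symmetric and at least $\frac\alpha2I$. So the possible gradients are $\frac\alpha{16}$-separated. By Markov's inequality, $u$ can be recovered with probability at least $3/4$.

Each answer has KL divergence at most $\alpha^2$ from a fair sign. Fano's inequality gives $n\alpha^2\ge\frac34k\ln4-\ln2\ge\frac k2\ln2$, so $n\ge ck\delta^{-2}$. ∎

**Proof of Theorem 4(a).** Take $d=1$, $m=\min\{k,\lfloor(600\delta)^{-2}\rfloor\}$ and $\alpha=300\delta/\sqrt m$. For independent fair bits $w_i$, let
$$\psi(z)=\alpha\sum_{i=1}^m\cos(z_i-\pi w_i/2).$$
Then $|\psi|\le1/2$. For any $z_i$ and any $\varsigma\in[1,\sqrt2]$, at least one value of $w_i$ gives $|\partial_i\Psi_\varsigma(z)|\ge\alpha/(e\sqrt2)\ge\alpha/4$.

Suppose $n\le1/(12\alpha^2)$, and condition on all bits except $w_i$. By (5), the two transcript laws have KL divergence at most $6n\alpha^2\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. Hence $|\partial_i\Psi_{\hat\varsigma}(\hat z)|\ge\alpha/4$ with probability at least $1/4$. It follows that
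$$\mathbb E\|\nabla\Psi_{\hat\varsigma}(\hat z)\|\ge m^{-1/2}\sum_{i\le m}\mathbb E|\partial_i\Psi_{\hat\varsigma}(\hat z)|\ge\frac{\alpha\sqrt m}{16}>16\delta .$$
This contradicts Lemma 7. ∎

For part (b) we hide a long chain of strings, each of which must be learned from a weak signal. Hidden chains are a standard source of lower bounds (Aldous, 1983; Carmon et al., 2020; Arjevani et al., 2023). The link between stationary points and mixed equilibria of a common-payoff game is also used by Babichenko and Rubinstein (2021). Our chain is multilinear, so that Gaussian smoothing preserves its form.

**A multilinear chain.** Fix integers $L,K\ge1$ and strings $w_1,\dots,w_{2^L-1}\in\{0,1\}^K$. Let $D=L(K+2)$. A point of $[0,1]^D$ consists of two switches $q_j,q_j'$ and a register $p_j\in[0,1]^K$ for each level $j=1,\dots,L$.

For $1\le u<2^L$, let $j(u)$ be the level for which $u$ is an odd multiple of $2^{j(u)-1}$. Set $o_{u,i}=p_{j(u),i}$ if $w_{u,i}=1$, and $o_{u,i}=1-p_{j(u),i}$ otherwise. Define the *gate* and the *hint* of $w_u$ by
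$$g_u=\prod_{i=1}^Ko_{u,i},\qquad\ell_u=\frac1K\sum_{i=1}^Ko_{u,i},$$
and put $\ell_{2^L}=0$.

Let $M_j=2^j(1+4j)$ and $B_j=M_{j-1}+3\cdot2^j$. For each multiple $t$ of $2^j$ with $0\le t<2^L$, define $G_{0,t}=\ell_{t+1}$ and, for $j\ge1$ and $u=t+2^{j-1}$,
$$\begin{aligned}G_{j,t}={}&2^j(1-q_j)+B_jq_jg_u\\&+(1-q_j)(1-q_j')(2^j+G_{j-1,t})+q_jq_j'g_u(2^j+G_{j-1,u}).\end{aligned}\tag{6}$$
Let $G=G_{L,0}$. We call $(j-1,t)$ and $(j-1,u)$ the left and right children of the node $(j,t)$. Their *weights* are $(1-q_j)(1-q_j')$ and $q_jq_j'g_u$. Induction on $j$ gives three properties.

- **(P1)** $0\le G_{j,t}\le M_j\le5L2^j$. This remains true if any gates or hints are replaced by zero.
- **(P2)** $G_{j,t}=X+Y\ell_{t+2^j}$, where $X,Y\ge0$ depend only on levels at most $j$. Here $Y$ is the product of the weights on the rightmost path below $(j,t)$, and $\ell_{t+2^j}$ involves no level at most $j$. In particular, $G$ is multilinear.
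- **(P3)** Each hint $\ell_u$ occurs once in $G$, with a coefficient in $[0,1]$. For $u\ge2$, this coefficient contains the factor $g_{u-1}$.

Set $\mu=1/(2000K^2L^4)$.

**Lemma 8.** *Suppose that, at some point of $[0,1]^D$, no change of a single coordinate within $[0,1]$ raises $G$ by more than $\mu$. Then $g_{2^L-1}\ge0.9$ at that point.*

*Proof.* Let $\omega=1/(10L)$ and $\kappa=14KL\mu\le0.007/L$. We descend from the root. At the current node $(j,t)$, we maintain that no change of one coordinate of level at most $j$ raises $G_{j,t}$ by more than $\mu_j$. Here $\mu_L=\mu$, and we will check that $\mu_j\le2\mu$. Abbreviate
$$a=2^j,\quad q=q_j,\quad q'=q_j',\quad g=g_u,\quad G^-=G_{j-1,t},\quad G^+=G_{j-1,u}.$$

*Step 1: the first switch.* We have
$$\partial_qG_{j,t}=-a-(1-q')(a+G^-)+g\big(B_j+q'(a+G^+)\big).$$
By (P1), this lies between $a(1-5L(1-g))$ and $-a(1-5Lg)$. Hence $g\le\omega$ implies $q\le4\mu/a$, and $g\ge1-\omega$ implies $1-q\le4\mu/a$.

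Suppose instead that $\omega<g<1-\omega$. Some $i$ has $1-o_{u,i}\ge(1-g)/K$. By (P2), setting $o_{u,i}=1$ decreases no term of (6). It raises the second term by at least
$$B_jqg(1-g)/K\ge3aq\omega/(2K).$$
Hence $q\le\kappa/a$. So one of two cases holds:

- *left:* $g<1-\omega$ and $q\le\kappa/a$;
- *right:* $g\ge1-\omega$ and $1-q\le\kappa/a$.

*Step 2: the second switch.* We have
$$\partial_{q'}G_{j,t}=-(1-q)(a+G^-)+qg(a+G^+).$$
In the left case this is at most $-a+6L\kappa\le-a/2$, so $q'\le\kappa/a$. In the right case it is at least $0.9a-6L\kappa\ge a/2$, so $1-q'\le\kappa/a$.

*Step 3: descent.* Move to the child named by the case. Its weight is at least $1-2\kappa-\omega\ge1-1/(5L)$. The other child has weight at most $\kappa^2/a^2$. A change at a lower level therefore alters the other child's contribution by at most $5L\kappa^2$. So we may take
$$\mu_{j-1}=\frac{\mu_j+5L\kappa^2}{1-1/(5L)} .$$
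Since $(1-1/(5L))^L\ge4/5$ and $5L^2\kappa^2=0.49\mu$, every $\mu_j$ is at most $2\mu$.

*Step 4: there is no left move.* Suppose there is one, and let $(j,t)$ be the last node where it occurs. All later moves are right moves. By (P2), the coefficient of $\ell_u$ in $G_{j,t}$ is at least $4/5$.

Setting $o_{u,i}=1$ then raises $G_{j,t}$ by at least $4(1-o_{u,i})/(5K)$. Hence
$$1-g\le\sum_i(1-o_{u,i})\le\tfrac52K^2\mu<\omega,$$
which contradicts the left case.

All moves are therefore right moves. The last one has $u=2^L-1$ and $g_u\ge1-\omega\ge0.9$. ∎

**A periodic extension.** Let $b=\lceil\log_2(1/\delta)\rceil$, $K=11b$ and $1\le L\le b$. Let $\Lambda=C_0\sqrt b$ for a large absolute constant $C_0$, and put
$$\omega_0=\frac\pi{4\Lambda},\qquad\mu_0=\frac\mu7,\qquad\eta=\frac{\mu_0}{20\Lambda}.$$

For $z\in\mathbb R^{2D}$, write $z_i=4\Lambda n_i+x_i$ with $n_i\in\mathbb Z$ and $x_i\in[-2\Lambda,2\Lambda)$. Let $s_i=(-1)^{n_i}$. Let $s^*$ be the majority value of the $s_i$, with ties resolved as $+1$. Let $I$ consist of the first $D$ indices with $s_i=s^*$. Define $\operatorname{bits}(z)=(\mathbf 1\{x_i\ge0\})_{i\in I}$ and
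$$Q(z)=s^*G(\operatorname{bits}(z))+M_L\sum_is_i,\qquad\psi^0(z)=Q(z)+\frac{\mu_0}{\omega_0}\sum_i\cos(\omega_0z_i).$$

Each critical point of the cosine sum is a maximum in at least $D$ coordinates or a minimum in at least $D$ coordinates. The construction places $G$ or $-G$, respectively, on those coordinates.

We have $|\psi^0|\le\Gamma:=CD\Lambda M_L$. We say that $z$ *contains* $w_u$ if register $j(u)$ of $\operatorname{bits}(z)$ equals $w_u$.

**Lemma 9.** *Let $\varsigma\in[1,\sqrt2]$ and $\Psi^0_\varsigma(z)=\mathbb E\psi^0(z+\varsigma\xi)$. If $\|\nabla\Psi^0_\varsigma(z)\|\le\eta$, then $z$ contains $w_{2^L-1}$.*

*Proof.* Let $\varphi_\varsigma$ be the density of $N(0,\varsigma^2)$, and let $\Phi$ be the standard normal distribution function. In each coordinate, $Q$ is piecewise constant with jumps on $2\Lambda\mathbb Z$. Hence
$$\partial_i\Psi^0_\varsigma(z)=-\mu'\sin(\omega_0z_i)+\sum_{t\in2\Lambda\mathbb Z}\varphi_\varsigma(t-z_i)\Delta_{i,t}.\tag{7}$$
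Here $\mu'=\mu_0e^{-\varsigma^2\omega_0^2/2}\in[\mu_0/2,\mu_0]$. The quantity $\Delta_{i,t}$ is the jump of $Q$ when coordinate $i$ crosses $t$ upward, averaged over the noise in the other coordinates. It satisfies $|\Delta_{i,t}|\le4M_L$.

The terms of the sum other than the one nearest to $z_i$ total at most $CM_Le^{-\Lambda^2/4}$ in absolute value. Since $D$, $M_L$ and $1/\mu$ are all at most $2^{Cb}$, we can choose $C_0$ so that $CDM_Le^{-\Lambda^2/4}\le\eta$.

Suppose the nearest $t$ is an odd multiple of $2\Lambda$. There $M_Ls_i$ jumps by $\pm2M_L$, while $s^*G$ jumps by at most $2M_L$ in absolute value. So $\Delta_{i,t}$ is zero or has the sign of the jump of $s_i$. That is also the sign of $-\sin(\omega_0z_i)$. Then (7) has absolute value at least $\mu'/\sqrt2-\eta>\eta$, a contradiction. Therefore $|x_i|\le\Lambda$ for every $i$.

It follows that the noise changes some $n_i$ with probability at most $4De^{-\Lambda^2/4}$. Let $p=(\Phi(x_i/\varsigma))_{i\in I}\in[0,1]^D$. By multilinearity, for $i\in I$ the nearest jump differs from $s^*\partial_iG(p)$ by at most $8DM_Le^{-\Lambda^2/4}\le\eta$. Thus (7) gives
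$$|\varphi_\varsigma(x_i)\,\partial_iG(p)-\mu'\sin(\omega_0x_i)|\le3\eta\qquad(i\in I).\tag{8}$$

Suppose $\partial_iG(p)>0$. If $x_i\le-1$, then $-\mu'\sin(\omega_0x_i)\ge\mu_0/(4\Lambda)=5\eta$, which contradicts (8). So $x_i>-1$. The Mills ratio is decreasing and is below $4$ at $-1$, so $1-p_i\le6\varphi_\varsigma(x_i)$. By (8),
$$(1-p_i)\,\partial_iG(p)\le6(\mu_0+3\eta)\le\mu .$$
Symmetrically, $p_i|\partial_iG(p)|\le\mu$ when $\partial_iG(p)<0$.

Lemma 8 now gives $g_{2^L-1}\ge0.9$ at $p$. Every factor of this gate exceeds $1/2$, so $z$ contains $w_{2^L-1}$. ∎

**Lemma 10.** *Let the strings $w_u$ be independent and uniform. Suppose a query at $(z,z')$ has mean $\alpha\psi^0(z)+\psi'(z')$, where $\psi'$ is fixed and $\alpha\Gamma+\sup|\psi'|\le1/2$. Let*
$$n_0=(2^L-1)\lfloor1/(2\alpha^2)\rfloor .$$
*For any algorithm making at most $n_0$ queries, the output $z$ contains $w_{2^L-1}$ with probability at most $2^L\sqrt{2(n_0+1)2^{-K}}$.*

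*Proof.* Pad the algorithm to $n_0$ queries and split them into $2^L-1$ equal blocks. Treat the output as an extra, unanswered query in the last block. Let $\mathcal E_u$ be the event that some query in blocks $1,\dots,u$ contains $w_u$.

Consider a modified game in which block $u$ is answered with all gates $g_t$, $t\ge u$, replaced by zero. At a Boolean point, $g_t=0$ unless the query contains $w_t$. The two games can therefore be coupled to agree until some $\mathcal E_u$ occurs. It suffices to bound $\sum_u\Pr(\mathcal E_u)$ in the modified game.

Fix $u$. By (P3), the answers in blocks $1,\dots,u$ depend on $w_u$ only through the hint $\ell_u$ in block $u$. Define a reference game by also replacing this hint by zero. In that game the queries in these blocks are independent of $w_u$. So $\mathcal E_u$ has reference probability at most $(n_0+1)2^{-K}$.

Removing the hint changes each mean in block $u$ by at most $\alpha$. All means lie in $[-\frac12,\frac12]$, by (P1). By (5), the likelihood ratio up to the end of block $u$ has reference second moment at most
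$$(1+\tfrac43\alpha^2)^{1/(2\alpha^2)}\le2 .$$
The Cauchy–Schwarz inequality gives $\Pr(\mathcal E_u)\le\sqrt{2(n_0+1)2^{-K}}$ in the modified game. Summing over $u$ proves the claim. ∎

**Proof of Theorem 4(b).** Let $D_0=b(K+2)\ge D$ and $d=\lceil2D_0/k\rceil$. The assumptions $H\ge2$ and $kH\ge C\log^2(1/\delta)$ give $d\le H/2$.

Choose $P=Cb^C$ such that $80\sqrt d\,\Gamma/\eta\le P2^L$ for every $1\le L\le b$. Set
$$m=\min\Big\{\Big\lfloor\frac{kd}{2D_0}\Big\rfloor,\Big\lfloor\frac1{(2P\delta)^2}\Big\rfloor\Big\},\qquad L=\Big\lfloor\log_2\frac1{P\delta\sqrt m}\Big\rfloor,\qquad\alpha=\frac{40\sqrt d\,\delta}{\eta\sqrt m}.$$
For small $\delta$, we have $m\ge1$, $1\le L\le b$ and $m\alpha\Gamma\le1/2$.

Let $\psi$ be $\alpha$ times the sum of $m$ copies of $\psi^0$, placed on disjoint sets of coordinates and built from independent uniform strings. Suppose the algorithm of Lemma 7 makes at most $n_0$ queries.

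Fix one copy and condition on the strings of all the others. Since $n_0\le2^Lm\delta^{-2}\le2^{5b}$ and $K=11b$, the bound in Lemma 10 is at most $1/2$. By Lemma 9, the gradient in this copy's coordinates has norm greater than $\alpha\eta$ with probability at least $1/2$. Summing over the copies as in part (a) gives
$$\mathbb E\|\nabla\Psi_{\hat\varsigma}(\hat z)\|\ge\frac{\sqrt m\,\alpha\eta}2=20\sqrt d\,\delta .$$
This contradicts Lemma 7. Therefore
$$N^+(\epsilon)>n_0\ge\frac{2^L}{8\alpha^2}\ge\frac{c\,\eta^2\sqrt m}{Pd\,\delta^3}\ge\frac{c\,\min\{\sqrt k,\delta^{-1}\}}{b^C\delta^3}.\qquad∎$$
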